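# The Worst Ambient-Intrinsic Dimension Gap for Adversarial Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing and Song (2024) embed clustered low-dimensional data in a larger space and shift each cluster at random. For two-layer ReLU networks, they bound the size of an off-manifold attack by a quantity that decreases with the dimension gap. We ask whether there is a worst gap, and how much damage it does. For $k$ randomly labeled clusters at spacing $h$ in a fixed intrinsic dimension, with shifts of size $\sigma$, we prove that the smallest off-manifold attack on a maximum-margin network has $\ell_2$ norm $\Theta\big((\sigma+h^3/\sigma)/\sqrt k\big)$. Vulnerability therefore peaks at $\sigma=h^{3/2}$. At that point the embedding is nearly an isometry, yet the network is more fragile than its gap-free counterpart by a factor of order at least $k^{1/4+3/(4d)}$. For arbitrary data in any dimension, we show that a suitable gap brings the attack size down to the normalized margin, up to logarithmic factors. No attack can be smaller.

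## 1 Introduction

Haldar et al. (2024) distinguish *on-manifold* attacks, which move an input along the $d$-dimensional data space, from *off-manifold* attacks, which use the remaining $g=D-d$ directions. They trace off-manifold attacks to *volatile biases*, the weights that a network places on random cluster shifts. Their conclusion is that a larger gap $g$ gives a more vulnerable model.

Their theorem concerns nearly orthogonal clusters. Networks trained on such clusters are already non-robust without a gap (Frei et al., 2023), and the off-manifold $\ell_2$ bound is never of smaller order than the on-manifold one. The theorem therefore does not measure how much robustness the gap itself takes away, or show whether the trend continues. We ask:

> *For fixed intrinsic data, which dimension gap is the worst, and how bad is it?*

A network can tell clusters apart in two ways. It can bend its decision boundary inside the data space, or it can read the shifts. When the gap is small, the shifts are faint and receive little weight. When the gap is large, the network relies on them, but they are long and hard to forge. In between, the shifts are just worth using and still cheap to forge.

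In this middle range the two kinds of weights behave differently. On-manifold weights largely cancel across neurons. Volatile biases all agree along one direction, so their effects add up.

**Theorem 1.1 (Informal version of Theorems 4.1 and 4.2 and Corollary 4.4).** *As the gap grows, the size of the smallest off-manifold attack first falls and then rises. For any dataset with small normalized margin $\gamma_0$, its minimum is $\gamma_0$ up to logarithmic factors. For randomly labeled low-dimensional clusters it has exact order*
$$\gamma_0\Big(\sqrt{g/g_*}+\sqrt{g_*/g}\Big)$$
*for an explicit critical gap $g_*$. On these clusters, on-manifold attacks and attacks on the gap-free network need size $\Omega(\sqrt{\gamma_0})$ at most points.*

For example, take $k$ clusters on a line segment. Without a gap the network has the optimal robustness radius, of order $1/k$. At the critical gap, all pairwise distances are preserved up to a factor $1+O(1/k)$, and the radius drops to order $1/k^2$.

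## 2 Related Works

**Adversarial examples due to the dimension gap.** The data model, the volatile biases, and the idea of attacking along a signed combination of the shifts come from Haldar et al. (2024). Haldar, Xing, Song and Lin (2024) attribute off-manifold vulnerability to slow convergence toward the maximum-margin classifier. The vulnerability found here is a property of that classifier itself.

**Adversarial examples due to implicit bias.** Vardi et al. (2022) and Frei et al. (2023) prove that KKT points of the margin problem are non-robust on nearly orthogonal data, and Li et al. (2025) analyze the training dynamics. We use their observation that stationarity aligns all neurons with one perturbation. Our intrinsic data need no orthogonality, and $k$ may be arbitrarily larger than $d$. In exchange, we study global maximizers of the margin.

**Adversarial examples due to low-dimensional data.** Tanay and Griffin (2016) and Shamir et al. (2021) propose that decision boundaries lie close to the data manifold. Melamed et al. (2023) and Rabinovich and Weiss (2026) prove vulnerability caused by weights that keep their initial values. Our results do not involve initialization.

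**Noise features and network norms.** In linear models, extra noise coordinates act as a ridge penalty (Kobak et al., 2020), and the weight placed on them controls adversarial sensitivity (Ranade and Sahai, 2026). For ReLU networks, the exponent $3/2$ is known from approximation theory. We use the Sobolev embedding of Mao et al. (2024), and we adapt the multiscale entropy argument of Siegel and Xu (2024) to finite point sets. To our knowledge, none of these works determines the attack size of a trained ReLU network as a function of the gap.

## 3 Problem Setup

We write $[n]=\{1,\dots,n\}$, $\phi(t)=\max(t,0)$, and $\|\cdot\|$ for the Euclidean norm.

### 3.1 Data

There are $n$ intrinsic samples $x_i\in\mathbb R^d$, divided into $k\ge2$ nonempty clusters $I_1,\dots,I_k$. Cluster $r$ has a label $y^{(r)}\in\{\pm1\}$ and an independent shift $\zeta_r\sim N(0,\tau^2I_g)$. For $i\in I_r$ we observe
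$$\tilde x_i=(x_i,\zeta_r)\in\mathbb R^{d}\times\mathbb R^{g},\qquad y_i=y^{(r)}.$$
The shifts have typical length $\sigma=\tau\sqrt g$. We call the case $g=0$ *gap-free*.

### 3.2 Data Interpretation

Up to a rotation, this is the embedding of Haldar et al. (2024) without their additional noise term $\omega$. The on-manifold part of their shift has a law that does not depend on $g$, and we absorb it into $x_i$. Increasing $g$ at fixed $\tau$ appends coordinates that are independent of the labels. If each sample is its own cluster, these coordinates are ordinary Gaussian noise.

### 3.3 Neural Network

Let $\mathcal N_\theta(\tilde x)=\sum_jv_j\phi(w_j^\top\tilde x+b_j)$ have width at least $n+1$, and consider
$$\min_\theta\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\mathcal N_\theta(\tilde x_i)\ge1\ \text{ for all } i.$$
Global solutions describe training with vanishing weight decay (Wei et al., 2019). Under convergence assumptions, they also describe gradient flow at infinite width (Chizat and Bach, 2020).

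By homogeneity, any network can be written as
$$f=\sum_jc_js_j\,\phi\circ\ell_j,\qquad \ell_j(x,\zeta)=a_j^\top x+u_j^\top\zeta+b_j,$$
where $c_j>0$, $s_j=\pm1$ and $\|(a_j,u_j,b_j)\|=1$. Its *cost* is $\sum_jc_j$, which is the least value of $\frac12\|\theta\|^2$ over rescalings of the neurons. By Carathéodory's theorem, $n+1$ neurons reproduce any network on the samples at no greater cost.

After normalization, the global solutions are thus networks of cost one that maximize $\min_iy_if(\tilde x_i)$. We call these *max-margin networks*. We denote the maximum by $\gamma=\gamma(g)$ and set $\gamma_0=\gamma(0)$.

For a sample $\tilde x=(x,\zeta)$ with label $y$, define
$$R_\perp(\tilde x)=\inf\{\|z\|:yf(x,\zeta+z)\le0\},\qquad R_\parallel(\tilde x)=\inf\{\|z\|:yf(x+z,\zeta)\le0\},$$
and let $R_\perp(f)=\min_iR_\perp(\tilde x_i)$. A network of cost one is 1-Lipschitz, so every attack on a training sample has size at least $\gamma\ge\gamma_0$.

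### 3.4 Expression for Network Parameters

Suppose $\gamma>0$. The minimax theorem gives a probability vector $\pi$ on $[n]$ such that
$$|\Psi(w)|\le\gamma\|w\|\ \text{ for all }w,\qquad\text{where }\Psi(w)=\sum_i\pi_iy_i\,\phi\big(w^\top(\tilde x_i,1)\big).\tag{1}$$
For a max-margin network, $\gamma\le\sum_i\pi_iy_if(\tilde x_i)\le\gamma$. Hence $\pi$ is supported on samples of margin exactly $\gamma$. Moreover, each neuron $(a_j,u_j,b_j)$ maximizes $s_j\Psi(w)-\gamma\|w\|$, with value zero. Clarke's first-order condition gives
$$\gamma\,(a_j,u_j,b_j)=s_j\sum_i\pi_iy_i\phi'_{ij}\,(\tilde x_i,1),\qquad\phi'_{ij}\in\partial\phi(\ell_j(\tilde x_i)).\tag{2}$$

### 3.5 Volatile biases

The weight $u_j$ acts on cluster $r$ as an extra bias $e_{rj}=u_j^\top\zeta_r$. Define the *volatile share*
$$p(f)=\sum_jc_j\|u_j\|^2\in[0,1].$$
This is the fraction of the squared first-layer norm that lies off the manifold.

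### 3.6 Assumptions

The following assumption is used only in Theorems 4.1 and 4.2.

**Assumption 3.1.** The dimension $d\ge1$ is fixed.

- **(A1)** The cube $[0,1]^d$ is divided into $k=h^{-d}$ cells of side $h$. Cluster $r$ occupies an axis-parallel cube $Q_r$ of side $h/4$, placed anywhere in the central cube of side $h/2$ of cell $r$.
- **(A2)** Each cluster has any positive number of samples, drawn independently and uniformly from $Q_r$. Its first sample $\tilde x^{(r)}=(x^{(r)},\zeta_r)$ is called its *probe*.
- **(A3)** The labels are uniform signs, independent of each other and of everything else.
- **(A4)** Either $g=0$ or $C_0k\le g\le\tau^{-2}$, where $C_0=C_0(d)$ is a large constant.

By (A1), the nearest-cluster rule is robust at radius of order $h$. The probes serve as typical points of their clusters. The upper limit in (A4) says that $\sigma\le1$.

Under this assumption, $c$, $C$ and $\Theta(\cdot)$ depend only on $d$ unless a subscript indicates otherwise. "With high probability" (w.h.p.) refers to $k\to\infty$, uniformly in $g$, $\tau$ and $n$.

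## 4 Main Results

Our first theorem determines the off-manifold attack size up to constants.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and put*
$$\Gamma=\frac{\sigma+h^{3/2}}{\sqrt k},\qquad\rho=\frac{(\sigma+h^{3/2})^2}{\sigma\sqrt k}.$$
*W.h.p., $\gamma=\Theta(\Gamma)$. If $g>0$, then w.h.p. every max-margin network satisfies*
$$c\rho\le R_\perp(f)\le C\rho.$$
*Moreover, there is one off-manifold vector $z_\perp$ of norm at most $C\rho$, determined by the shifts and labels, such that $\tilde x^{(r)}-y^{(r)}z_\perp$ is misclassified for at least $ck$ clusters $r$.*

In particular, $\gamma_0=\Theta(k^{-1/2-3/(2d)})$. With $g_*=h^3/\tau^2$, the theorem reads
$$R_\perp(f)=\Theta\Big(\gamma_0\big(\sqrt{g/g_*}+\sqrt{g_*/g}\big)\Big).$$
The critical gap $g_*$ lies in the range (A4) whenever $\tau\le c\,h^{3/2}/\sqrt k$. Beyond it, further dimensions make the network more robust.

At $g=g_*$ the shifts have length about $h^{3/2}$, far below the cluster spacing. Distances between clusters are at least $h/2$, and their squares grow by at most $4h^3$. The embedding therefore has distortion at most $1+8h$.

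The $\ell_\infty$ rate follows. The direction of $z_\perp$ is uniform in the off-manifold subspace, so in any fixed orthonormal basis $\|z_\perp\|_\infty\le C\rho\sqrt{\log D/g}$ w.h.p. Conversely, every off-manifold attack has $\ell_\infty$ norm at least $c\rho/\sqrt D$. Up to a factor $\sqrt{\log D}$, the $\ell_\infty$ attack size is thus of order $\frac{\tau}{\sqrt k}(1+g_*/g)$. At fixed $\tau$, it levels off at $g_*$.

The next theorem shows that the vulnerability is caused by the gap.

**Theorem 4.2.** *Suppose Assumption 3.1 holds, with $g=0$ allowed, and fix $\delta>0$. W.h.p., every max-margin network satisfies*
$$R_\parallel(\tilde x^{(r)})\ge c_\delta\min\{h,\sqrt\Gamma\}\ge c_\delta\,k^{-1/4-3/(4d)}$$
*for all but $\delta k$ clusters $r$.*

Taking $\delta$ small, the following statements hold simultaneously at a constant fraction of the probes.

| Network | Attack | Size | For $d=1$ |
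|---|---|---|---|
| $g=0$ | any | $\Omega(\sqrt{\gamma_0})$ | $\Omega(1/k)$ |
| $g=g_*$ | on-manifold | $\Omega(\sqrt{\gamma_0})$ | $\Omega(1/k)$ |
| $g=g_*$ | off-manifold | $\Theta(\gamma_0)$ | $\Theta(1/k^2)$ |

We now drop Assumption 3.1. In the next two results the samples, clusters, labels and dimension $d$ are arbitrary, and all constants are absolute.

**Theorem 4.3.** *If $g\ge Ck$, then with probability at least $1-2e^{-cg}$ every max-margin network satisfies*
$$R_\perp(f)\ge\frac{\gamma}{\sqrt{p(f)}}\qquad\text{and}\qquad\min\{R_\perp(f),1\}\le\frac{C\gamma}{p(f)^3}.$$

So once a constant share of the weight is volatile and $\gamma$ is small, the elementary guarantee $R_\perp\ge\gamma$ is tight. Theorem 4.2 shows that the same guarantee can be far from tight along the manifold.

**Corollary 4.4.** *Suppose $\gamma_0>0$ and $\tau\le c\gamma_0/\sqrt k$. At every gap, $R_\perp(f)\ge\gamma_0$. With probability at least $1-e^{-k}$, there is a gap $g\le Ck\gamma_0^2/\tau^2$ at which every max-margin network satisfies*
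$$\min\{R_\perp(f),1\}\le C\gamma_0\log^3k.$$

Both extremes are more robust. Equation (2) gives $R_\perp(f)\ge\gamma_0^2/\max_r\|\zeta_r\|$, which is large for short shifts. Lemma C.2 gives $R_\perp(f)\ge\sigma/(3\sqrt k)$, which is large for long ones.

**Rate comparison with Haldar et al. (2024).** For balanced labels, their off-manifold bound is $O(d/(\sigma\sqrt k))$. This equals $\kappa^2/(\sigma\sqrt k)$ with $\kappa=\sqrt d$, and the falling branch of Theorem 4.1 has the same form with $\kappa=h^{3/2}$. Their assumptions force $\sigma^2=O(d/k)$, so they never reach $\sigma=\kappa$. For one sample per cluster at orthogonal points of norm $\sqrt d$, linear interpolation satisfies the hypothesis of Lemma C.2 with $\kappa=\sqrt d/2$. For max-margin networks on such data, that lemma gives a lower bound matching their rate.

## 5 Discussion and Conclusion

The gap alone can turn an optimally robust network into one that is as fragile as its norm allows. This happens at a specific scale, where the shifts become as useful for the margin as the intrinsic signal. Neither initialization nor incomplete training plays a role.

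The results have limits. They concern global maximizers, whereas Haldar et al. treat all KKT points. The exact law requires $g\ge C_0k$, and its attack is proved to succeed on a constant fraction of the clusters. We do not know the true order of $R_\parallel$ for $d\ge2$, or the best power of the logarithm in Corollary 4.4.

## A Proof Sketch

1. Any vector $\beta$ of cluster values can be interpolated at cost $O(\|\beta\|/(\sigma+h^{3/2}))$. This spreads out the dual weights and bounds the volatile biases, which gives the lower bound on $R_\perp$.
2. An entropy bound shows that random labels cannot be fitted with margin much above $\Gamma$, even on a small subcube.
3. Neurons that are active on little dual weight contribute almost nothing near a centerpoint of $\pi$. By step 2, a constant share of the cost belongs to the other neurons. One perturbation moves all of these in the harmful direction.
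4. Along the manifold, $f$ is typically of size $\Gamma$, and it is affine up to an error $O(\Gamma)$ at scale $\sqrt\Gamma$. Its slope is therefore $O(\sqrt\Gamma)$.
5. For arbitrary data we treat small and large volatile biases separately. Small ones are attacked through neurons of the opposite sign. Large ones keep their neuron away from its kink, so they can be reduced directly.

## B Definitions and short hands

Let $Z$ be the $k\times g$ matrix with rows $\zeta_r$, and let $G=ZZ^\top$. For $\beta\in\mathbb R^k$ put $z(\beta)=Z^\top G^{-1}\beta$, so that $\zeta_r^\top z(\beta)=\beta_r$. For a max-margin network, define
$$\Pi_r=\sum_{i\in I_r}\pi_i,\qquad q_{rj}=\sum_{i\in I_r}\pi_i\phi'_{ij}\in[0,\Pi_r],\qquad m_j=\sum_rq_{rj}.$$
Neuron $j$ *opposes* cluster $r$ if $s_j=-y^{(r)}$. The off-manifold and bias components of (2), together with $|b_j|\le1$, give
$$u_j=\frac{s_j}\gamma\sum_ry^{(r)}q_{rj}\zeta_r,\qquad\qquad\sum_{r:\ j\text{ opposes }r}q_{rj}=\frac{m_j-\gamma b_j}2\ge\frac{m_j-\gamma}2.\tag{3}$$
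For any network, let $\bar e_r=\sum_jc_j|e_{rj}|$. Then $|f(x,\zeta_r)-f(x,0)|\le\bar e_r$ for every $x$.

Under (A1), a slab of width $t$ meets at most $C(t+h)k$ cells. We use this fact repeatedly.

## C Proofs

### C.1 High probability statements

With probability at least $1-2e^{-t^2/2}$, the singular values of $Z/\tau$ lie within $\sqrt k+t$ of $\sqrt g$ (Davidson and Szarek, 2001). Let $0<\eta\le\frac12$ and $g\ge36k/\eta^2$. Taking $t=\eta\sqrt g/6$ shows that
$$\|G-\sigma^2I\|_{\rm op}\le\eta\sigma^2\tag{4}$$
with probability at least $1-2e^{-\eta^2g/72}$.

We work on this event whenever $g>0$. Only Lemma C.4 needs $\eta<\frac12$, and its choice of $\eta$ fixes $C_0$. For networks of cost at most one, (4) implies
$$\|z(\beta)\|\le\frac{\sqrt2\|\beta\|}\sigma,\qquad\sum_re_{rj}^2\le2\sigma^2\|u_j\|^2,\qquad\sum_r\bar e_r\le\sqrt{2k}\,\sigma.\tag{5}$$

**Lemma C.1.** *Assume (A1), fix $\delta\in(0,1)$, and let $k$ be large. Fix a point $p_r$ in each cell, a set $B\subseteq[k]$, and $T\ge C_\delta h^{3/2}/\sqrt k$. Let $\psi:\mathbb R\to[-1,1]$ be 1-Lipschitz and constant on each of $(-\infty,-2]$ and $[2,\infty)$. With probability at least $1-e^{-c_\delta k}$ over independent uniform signs $\epsilon_r$, every network $F$ on $\mathbb R^d$ of cost at most one satisfies*
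$$\Big|\sum_{r\in B}\epsilon_r\,\psi(F(p_r)/T)\Big|\le\delta k.$$

*Proof.* Write $|V|=\|V\|/\sqrt k$ for $V\in\mathbb R^k$. For $\theta$ on the surface of $[-1,1]^{d+1}$, let $\Phi_\theta=(\phi(\theta^\top(p_r,1)))_r$. The vector $(F(p_r))_r$ lies in the absolutely convex hull of the $\Phi_\theta$.

At most $C(t+h)k$ indices satisfy $|\theta^\top(p_r,1)|\le t$. Indeed, if the first $d$ coordinates of $\theta$ have $\ell_1$ norm at least $\frac12$, this is the slab bound. Otherwise $|\theta^\top(p_r,1)|\ge\frac12$ for all $r$.

*Decomposition.* Let $\mathcal I_l$ denote multilinear interpolation in $\theta$ on the dyadic grid of mesh $2^{-l}$ in each facet. This grid has at most $C2^{ld}$ vertices. Put $E_l=\Phi-\mathcal I_l\Phi$. Coordinate $r$ of $E_l(\theta)$ is $O(2^{-l})$, and it vanishes unless $|\theta^\top(p_r,1)|\le C2^{-l}$. Hence
$$|E_l(\theta)|\le C2^{-l}(2^{-l}+h)^{1/2}.$$
Since $\mathcal I_{l+1}\mathcal I_l=\mathcal I_l$, we have $(\mathcal I_{l+1}-\mathcal I_l)\Phi=\mathcal I_{l+1}E_l$. At each $\theta$, this is a convex combination of values of $E_l$ at vertices of level $l+1$.

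Fix a small $\varepsilon>0$, and let $l_0$ be the largest integer with $2^{l_0d}\le\varepsilon k$. Telescoping from level $l_0$ gives $(F(p_r))_r=V_*+\sum_{i\ge0}V_i$, where:

- $V_*$ lies in a fixed subspace of dimension at most $C\varepsilon k$;
- $V_i$ lies in the absolutely convex hull of at most $C\varepsilon k2^{id}$ fixed vectors, each of norm at most $C_\varepsilon2^{-i}h^{3/2}$.

*Sparsification.* By Maurey's lemma, a point in the absolutely convex hull of vectors of norm at most $R$ is within $R/\sqrt N$ of the span of $N$ of them. Apply this to $V_i$ with $N=\lfloor\varepsilon k2^{-i}\rfloor$, using the zero vector when $N=0$. The total error is at most
$$\sum_{i\ge0}\frac{2C_\varepsilon2^{-i}h^{3/2}}{\sqrt{\varepsilon k2^{-i}}}\le\frac{C'_\varepsilon h^{3/2}}{\sqrt k}.$$
The approximant $V$ lies in one of at most
$$\prod_{i\ge0}\big(C2^{i(d+1)}\big)^{\varepsilon k2^{-i}}\le e^{C\varepsilon k}$$
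fixed subspaces, each of dimension at most $C\varepsilon k$.

*Union bound.* Record how each $V_r/T$ compares with the points of a grid of mesh at most $\delta/4$ in $[-2,2]$. By Sauer's lemma there are at most $e^{C\varepsilon k}(C/(\varepsilon\delta))^{C\varepsilon k}$ records. Choose $\varepsilon$ so that this is at most $e^{\delta^2k/16}$.

Each record determines a vector $\chi\in[-1,1]^k$ with $|\chi_r-\psi(V_r/T)|\le\delta/4$. By Hoeffding's inequality, $|\sum_{r\in B}\epsilon_r\chi_r|\le\delta k/2$ for all records, except with probability $2e^{-\delta^2k/16}$. Taking $C_\delta\ge4C'_\varepsilon/\delta$ makes the approximation error contribute at most $\delta k/4$. ∎

### C.2 Margin and dual weights

**Lemma C.2.** *Suppose that for every $\beta\in\mathbb R^k$, some network of cost at most $\|\beta\|/\kappa$ equals $\beta_r$ on all samples of each cluster $r$. Then*
$$\|\Pi\|\le\gamma/\kappa,\qquad\gamma\ge\kappa/\sqrt k,\qquad\text{and, under (4),}\qquad R_\perp(f)\ge\frac{\kappa^2}{\sigma\sqrt{2k}}.$$
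*The hypothesis holds with $\kappa=\sigma/3$ under (4), and with $\kappa=ch^{3/2}$ under (A1).*

*Proof.* Apply (1) to the neurons of the network for $\beta_r=y^{(r)}\Pi_r$. This gives $\|\Pi\|^2\le\gamma\|\Pi\|/\kappa$. Since $\|\Pi\|\ge k^{-1/2}$, the first two claims follow.

By (3) and (4), $\|u_j\|\le\sqrt2\sigma\|\Pi\|/\gamma\le\sqrt2\sigma/\kappa$. So $f$ is $(\sqrt2\sigma/\kappa)$-Lipschitz in $\zeta$, which gives the third claim.

The linear function $\zeta\mapsto z(\beta)^\top\zeta$ has cost at most $2\|z(\beta)\|\le3\|\beta\|/\sigma$. This gives $\kappa=\sigma/3$.

Under (A1), let $\mu_r$ be the cell centers. Take a smooth $\chi$ that equals one on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$, and set $F(x)=\sum_r\beta_r\chi((x-\mu_r)/h)$. The summands have disjoint supports, so
$$\|F\|_{H^{(d+3)/2}}\le C\|F\|_{L^2}^{1/2}\|F\|_{H^{d+3}}^{1/2}\le C\big(h^{d/2}\,h^{-d/2-3}\big)^{1/2}\|\beta\|=Ch^{-3/2}\|\beta\|.$$
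Theorem 1 of Mao et al. (2024) states that, on a ball, $F$ lies in the closure of the networks of cost at most $C\|F\|_{H^{(d+3)/2}}$. These networks are equi-Lipschitz, so the convergence is also pointwise. Their value vectors on the finite sample form a compact set, so one of them agrees with $F$ on the sample. ∎

Write $\operatorname{clip}(t)=\max(-1,\min(1,t))$. Set $T_\delta=C_\delta\Gamma$, with $C_\delta$ enlarged so that (5) gives $\sum_r\bar e_r\le\delta kT_\delta$.

**Lemma C.3.** *Under Assumption 3.1, fix $\delta\in(0,1)$ and a set $B\subseteq[k]$ independent of the labels. W.h.p., every network $f$ of cost at most one satisfies*
$$\sum_{r\in B}\operatorname{clip}\big(y^{(r)}f(\tilde x^{(r)})/T_\delta\big)\le2\delta k.\tag{6}$$
*Consequently, w.h.p. every max-margin network has margin below $T_\delta$ at all but $2\delta k$ probes, and*
$$c\Gamma\le\gamma\le C\Gamma,\qquad\|\Pi\|\le C/\sqrt k.\tag{7}$$

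*Proof.* Apply Lemma C.1 to $F=f(\cdot,0)$ at the probes, with $\psi=\operatorname{clip}$ and the labels as signs. Replacing $F(x^{(r)})$ by $f(\tilde x^{(r)})$ changes the sum by at most $\sum_r\bar e_r/T_\delta\le\delta k$. This proves (6).

For a max-margin network all terms are positive, so $B=[k]$ gives the claim about probes. Taking $\delta=\frac14$ gives $\gamma\le C\Gamma$. The rest of (7) follows from Lemma C.2 with $\kappa=\max(\sigma/3,ch^{3/2})$. ∎

By (7) and the Cauchy–Schwarz inequality, every set $S$ of clusters satisfies
$$\Pi(S)\le C\sqrt{|S|/k}.\tag{8}$$

### C.3 Existence of Adversarial perturbations

Call neuron $j$ *broad* if $m_j\ge\eta$, and *narrow* otherwise.

**Lemma C.4.** *Suppose Assumption 3.1 holds with $g>0$, and let $\eta=\eta(d)$ be small enough. W.h.p., the broad neurons of every max-margin network have total cost at least $c$.*

*Proof.* By the centerpoint theorem, there is a point $x_*\in[0,1]^d$ such that every closed half-space containing $x_*$ has $\pi$-mass at least $1/(d+1)$. By (8), we can fix a constant $\varrho>0$ such that, for large $k$, every slab of width $\varrho$ has $\pi$-mass at most $1/(2d+2)$.

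Partition $[0,1]^d$ into a constant number of equal subcubes of diameter at most $\varrho$. Each contains at least $c_1k$ probes. Apply (6) to all of these subcubes with $\delta=c_1/8$. Let $B$ index the probes in the subcube containing $x_*$. Then every closed half-space containing a probe from $B$ has $\pi$-mass at least $1/(2d+2)$. None of the constants so far depends on $\eta$.

Let $j$ be narrow. By (3), $(e_{rj})_r=s_j\gamma^{-1}G\,(y^{(r)}q_{rj})_r$. Using (4), (7) and $\sigma^2\le k\Gamma^2$,
$$\sum_r|e_{rj}|\le\frac{\sigma^2}\gamma\big(m_j+\eta\sqrt k\,\|\Pi\|\big)\le C\eta k\Gamma.\tag{9}$$

Suppose that $A=a_j^\top x^{(r)}+b_j>0$ for some $r\in B$. The samples with $a_j^\top x_i+b_j\ge A$ have $\pi$-mass at least $1/(2d+2)$. Among them, those with $\ell_j(\tilde x_i)>0$ have mass at most $m_j<\eta$. The others belong to clusters $r'$ with $e_{r'j}\le-A$.

If $\eta\le1/(4d+4)$, then (8) shows that there are at least $ck$ such clusters, and (9) gives $A\le C\eta\Gamma$. Therefore
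$$\phi(\ell_j(\tilde x^{(r)}))\le C\eta\Gamma+|e_{rj}|\qquad\text{for every }r\in B.$$

Write $f=f_{\rm narrow}+f_{\rm broad}$. Summing the last bound and using (9) gives, for small enough $\eta$,
$$\sum_{r\in B}|f_{\rm narrow}(\tilde x^{(r)})|\le C\eta k\Gamma\le\gamma|B|/8.$$
So $f_{\rm broad}$ has margin at least $\gamma/2$ on at least three quarters of $B$. In particular, its cost $W$ is positive.

If $\gamma/(2W)\ge T_\delta$, then the left side of (6) for $f_{\rm broad}/W$ is at least $|B|/2>2\delta k$, a contradiction. Hence $W\ge\gamma/(2T_\delta)\ge c$. ∎

**Proof of Theorem 4.1.** The margin estimate is (7), and the lower bound on $R_\perp$ is Lemma C.2.

For the upper bound, let $z=z((y^{(r)})_r)$, so that $\|z\|\le\sqrt{2k}/\sigma$. By (3),
$$s_ju_j^\top z=m_j/\gamma\ge0.$$
Moving probe $r$ by $-y^{(r)}tz$ therefore raises the input of each opposing neuron by $tm_j/\gamma$. It lowers the input of each other neuron by $tm_j/\gamma$. No neuron's contribution to the margin increases.

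Let $K$ be a large constant. Call $j$ *ready at $r$* if it is broad, opposes $r$, and satisfies $\ell_j(\tilde x^{(r)})\ge-K\Gamma$. We show that each broad neuron is ready at many clusters.

For large $k$ we have $\gamma\le\eta/2$, because $\sigma\le1$. By (3) and (8), a broad neuron $j$ opposes at least $c_2k$ clusters with $q_{rj}>0$. Each of these contains a sample at which $\ell_j\ge0$.

Suppose $j$ is not ready at such a cluster $r$. Then
$$K\Gamma<|\ell_j(\tilde x^{(r)})|\le\sqrt d\,h\|a_j\|.$$
There are two cases.

- If $|e_{rj}|>K\Gamma$, then by (5) the cluster is one of at most $2k/K^2$.
- Otherwise $|a_j^\top x^{(r)}+b_j|\le2\sqrt d\,h\|a_j\|$ with $a_j\ne0$. By the slab bound, the cluster is one of at most $Chk$.

So for large $K$ and $k$, every broad neuron is ready at $c_2k/2$ clusters or more.

Let $S_r\in[0,1]$ be the total cost of the neurons ready at $r$. By Lemma C.4, the average of $S_r$ is at least a constant $c_3$. Hence $S_r\ge c_3/2$ for at least $c_3k/2$ clusters. By Lemma C.3 with $\delta=c_3/8$, at least $c_3k/4$ of these have probe margin below $T_\delta$.

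For $t\eta/\gamma\ge K\Gamma$, the margin of each such probe after the perturbation is at most
$$T_\delta-\frac{c_3}2\Big(\frac{t\eta}\gamma-K\Gamma\Big).$$
This is negative for $t=C\Gamma^2$. The vector $z_\perp=(0,tz)$ has norm at most $C\Gamma^2\sqrt k/\sigma=C\rho$. ∎

### C.4 On-manifold robustness

**Proof of Theorem 4.2.** It suffices to exclude $C\delta k$ clusters, for $\delta\le\frac14$. Put $\Delta_0=\min\{h,\sqrt\Gamma\}$, $\Delta=\delta\Delta_0$ and $T=T_\delta$. Since $\Gamma\ge h^{(d+3)/2}$, we have $\Delta_0\ge k^{-1/4-3/(4d)}$.

*Step 1: the network is small near most probes.* Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. With $\psi(t)=\min\{1,\phi(|t|-1)\}$, define
$$N_l(F)=\sum_r\psi\big(F(x^{(r)}+\Delta\mathbf e_l)/(2T)\big).$$
The displaced points remain in their cells. Symmetrization and Lemma C.1 give $\mathbb E\sup_F|N_l(F)-\mathbb EN_l(F)|\le3\delta k$, where $F$ ranges over networks of cost at most one. By McDiarmid's inequality, the supremum is at most $4\delta k$ w.h.p.

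The laws of $x^{(r)}$ and $x^{(r)}+\Delta\mathbf e_l$ differ by at most $4\Delta/h\le4\delta$ in total variation. Hence, w.h.p.,
$$N_l(F)\le N_0(F)+12\delta k\qquad\text{for all }F\text{ and }l.$$

Take $F=f(\cdot,0)$. We have $|f(\tilde x^{(r)})|<T$ outside $2\delta k$ clusters and $\bar e_r\le T$ outside $\delta k$ clusters. Thus $N_0(F)\le3\delta k$. It follows that, outside $C\delta k$ clusters,
$$|f(x^{(r)}+\Delta\mathbf e_l,\zeta_r)|\le5T\qquad\text{for }l=0,\dots,d.\tag{10}$$

*Step 2: few neurons bend near most probes.* W.h.p., every slab of half-width $2\Delta_0$ contains at most $C\Delta_0k$ probes. If $\Delta_0=h$, this is the slab bound.

Otherwise $d\ge2$ and $\Delta_0k\ge k^{3/8}$. Inside the cube, each such slab lies in one of $C\Delta_0^{-d}$ fixed slabs of half-width $3\Delta_0$. The densities of the probes sum to at most $4^dk$, so each fixed slab contains at most $C\Delta_0k$ probes in expectation. Chernoff's inequality and a union bound give the claim.

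Let
$$J_r=\{j:|\ell_j(\tilde x^{(r)})|\le\Delta\|a_j\|\},\qquad\nu_r=\sum_{j\in J_r}c_j\|a_j\|.$$
If $j\in J_r$, then either $\|a_j\|\le|e_{rj}|/\Delta_0$, or $a_j\neq0$ and $|a_j^\top x^{(r)}+b_j|\le2\Delta_0\|a_j\|$. Therefore, by (5) and $\Delta_0^2\le\Gamma$,
$$\sum_r\nu_r\le\frac1{\Delta_0}\sum_r\bar e_r+C\Delta_0k\le\frac{Ck\Gamma}{\Delta_0}.$$
So $\nu_r\le C\Gamma/(\delta\Delta_0)$ outside $\delta k$ clusters.

*Step 3: the slope is small.* Consider a cluster excluded in neither step. On the ball of radius $\Delta$ around $x^{(r)}$, the neurons outside $J_r$ are affine in $x$. Thus $f(\cdot,\zeta_r)$ is an affine function plus a $\nu_r$-Lipschitz function on this ball.

By (10), each partial derivative of the affine part is at most $10T/\Delta+\nu_r$ in absolute value. So $f(\cdot,\zeta_r)$ is $(C_\delta\Gamma/\Delta_0)$-Lipschitz on the ball. Its margin at the center is at least $\gamma\ge c\Gamma$, which gives $R_\parallel(\tilde x^{(r)})\ge c_\delta\Delta_0$. ∎

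### C.5 Arbitrary data

**Proof of Theorem 4.3.** We use (4) with $\eta=\frac12$ and write $p=p(f)$. The Lipschitz constant of $f$ in $\zeta$ is at most $\sum_jc_j\|u_j\|\le\sqrt p$. This proves the lower bound.

For the upper bound, assume $p>0$ and put
$$\alpha_r=\sigma\Pi_r/\gamma,\qquad\alpha_{rj}=\sigma q_{rj}/\gamma\le\alpha_r,\qquad A_j=\sum_r\alpha_{rj}^2.$$
Lemma C.2 gives $\|\alpha\|\le3$. Equations (3) and (4) give $A_j/2\le\|u_j\|^2\le2A_j$.

Let $z=\frac\sigma5\,z((y^{(r)}\alpha_r)_r)$. Then $\|z\|<1$ by (5), and
$$s_ju_j^\top z=\tfrac15\sum_r\alpha_{rj}\alpha_r\ge A_j/5.$$
Set $t=\min\{R_\perp(f),1\}$ and $t_j=tA_j/5\le1$.

Move each sample by $-y_itz$. Before weighting by $c_j$, neuron $j$ lowers the $\pi$-weighted sum of margins in cluster $r$ by at least
$$L_{rj}=\begin{cases}t_jq_{rj}&\text{if }j\text{ opposes }r,\\[2pt] \sum_{i\in I_r}\pi_i\min\{t_j,\phi(\ell_j(\tilde x_i))\}&\text{otherwise.}\end{cases}$$
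The first case uses the convexity of $\phi$. No sample becomes misclassified, and the samples in the support of $\pi$ start with margin $\gamma$. Hence
$$\sum_jc_jL_{rj}\le\gamma\Pi_r\qquad\text{for every }r.\tag{11}$$

Fix $\vartheta\in(0,1]$. Call a pair $(r,j)$ *light* if $\sigma\alpha_{rj}<2\vartheta t_j$, and *heavy* otherwise. Let $H_j$ be the sum of $\alpha_{rj}^2$ over the heavy pairs with second index $j$.

*Light pairs.* Sum (11) over $r$, keep only the opposing terms, and apply (3). This gives $\sum_jc_jt_j(m_j-\gamma)\le2\gamma$, so $\sum_jc_jt_jm_j\le3\gamma$. Since $\sum_r\alpha_{rj}=\sigma m_j/\gamma$,
$$\sum_jc_j(A_j-H_j)\le\sum_jc_j\frac{2\vartheta t_jm_j}\gamma\le6\vartheta.\tag{12}$$

*Heavy pairs.* We claim that every heavy pair satisfies
$$L_{rj}\ge\vartheta t_jq_{rj}/2.\tag{13}$$
This is clear if $j$ opposes $r$. Otherwise, put $\lambda=\vartheta t_j$, let $\mathbf 1_r$ be the $r$-th coordinate vector of $\mathbb R^k$, and consider
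$$w=(a_j,\ u_j-\lambda z(\mathbf 1_r),\ b_j).$$
This lowers the neuron's input by $\lambda$ on cluster $r$ and leaves it unchanged on the other clusters. Thus
$$s_j\Psi(w)=\gamma-\sum_{i\in I_r}\pi_i\min\{\lambda,\phi(\ell_j(\tilde x_i))\}\ge\gamma-L_{rj}.$$
By (3) and (5),
$$\|w\|\le\frac{1+\|w\|^2}2\le1-\frac{\lambda q_{rj}}\gamma+\frac{\lambda^2}{\sigma^2}.$$
Now (1) gives $L_{rj}\ge\lambda q_{rj}-\gamma\lambda^2/\sigma^2$. The pair is heavy, so $\lambda\le\sigma^2q_{rj}/(2\gamma)$, and (13) follows.

Multiply (11) by $\sigma\alpha_r/\gamma$ and sum over $r$. Using (13), $\alpha_r\ge\alpha_{rj}$ and $t_j\ge tH_j/5$, we obtain
$$\frac{\vartheta t}{10}\sum_jc_jH_j^2\le\gamma\|\alpha\|^2\le9\gamma.$$

Combining this with (12) and the Cauchy–Schwarz inequality gives
$$\frac p2\le\sum_jc_jA_j\le6\vartheta+\sqrt{\frac{90\gamma}{\vartheta t}}.$$
Taking $\vartheta=p/24$ yields $t\le34560\,\gamma/p^3$. ∎

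**Proof of Corollary 4.4.** The bound $R_\perp(f)\ge\gamma_0$ was shown in Section 3.3. Set
$$g_0=\lfloor\gamma_0^2/(8\tau^2)\rfloor,\qquad g_l=2^lg_0,\qquad\sigma_l=\tau\sqrt{g_l},\qquad L=\lceil\log_2(576k)\rceil.$$
The assumption on $\tau$ gives $g_0\ge Ck$. So with probability at least $1-e^{-k}$, (4) holds with $\eta=\frac12$ at all of the gaps $g_0,\dots,g_L$. Also, $\gamma_0^2/16\le\sigma_0^2\le\gamma_0^2/8$.

Deleting the volatile biases changes each output by at most $\max_r\|\zeta_r\|$. Together with Lemma C.2, this gives
$$\gamma(g_0)\le\gamma_0+\sqrt2\sigma_0\le\tfrac32\gamma_0,\qquad\gamma(g_L)\ge\frac{\sigma_L}{3\sqrt k}\ge2\gamma_0.$$

Let $f$ be any max-margin network at gap $g_l$, with $l\ge1$. Replace each $u_j$ by $z((e_{rj})_r)$, where $z(\cdot)$ is computed from the shifts at gap $g_{l-1}$. The resulting network at gap $g_{l-1}$ has the same outputs on the samples.

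By (5), the new off-manifold weight has norm at most $\sqrt8\|u_j\|$. The new neuron therefore has norm at most $\sqrt{1+7\|u_j\|^2}\le1+4\|u_j\|^2$. Hence
$$\gamma(g_l)\le(1+4p(f))\,\gamma(g_{l-1}).\tag{14}$$

Let $l_*\le L$ be the first index with $\gamma(g_{l_*})\ge2\gamma_0$. By (14), $\gamma(g_l)\le10\gamma_0$ for all $l\le l_*$. The ratios $\gamma(g_l)/\gamma(g_{l-1})$ for $1\le l\le l_*$ have product at least $\frac43$, so one of them is at least $1+c/L$.

At that gap, (14) forces $p(f)\ge c/(4L)$ for every max-margin network. Theorem 4.3 then gives $\min\{R_\perp(f),1\}\le C\gamma_0\log^3k$. ∎
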